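# Kalman Filtering with Arbitrary Sensing: A Sharp Limit on Improving Uniform Sensor Network Design for Stationary Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Agrawal and Panagou derived a closed-form steady-state variance $F(\theta)$ for a spatiotemporal Gaussian field sampled rapidly at uniformly random locations. The parameter $\theta$ combines sensor number, noise and measurement rate. We determine how much any other sensing policy can improve on this formula. Suppose that the field is separable, with a Matérn-½ temporal kernel and any continuous stationary spatial kernel, and that it is sensed and estimated on a box in $\mathbb R^d$. We prove that every policy, including non-uniform and adaptive ones, has space-time averaged variance at least $F(2^d\theta)$, at every sampling interval. Hence the uniform design rule never prescribes more than $2^d$ times the necessary number of sensors. The constant is exact: for every dimension and every target below the prior variance, there are kernels and noise levels at which fixed sensors approach it. Under the same assumptions, the averaged clarity of every policy is at most $1/(1+F(6^d\theta))$. The proofs rest on a trace inequality for the steady-state Riccati solution.

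## 1 Introduction

A network that monitors a spatiotemporal field must be sized before it is deployed. Wang, Agrawal and Panagou [1] gave a simple rule for this task. For a separable Gaussian process (GP) with a Matérn-½ temporal kernel, observed at independent uniform locations, they obtained a steady-state variance $F(\theta)$ in closed form. Their rule selects the least number of sensors for which the clarity certificate $1/(1+F(\theta))$ reaches a target.

This formula describes one way of using the sensors. A designer could instead favor the boundary, optimize the sampling distribution for the kernel, change it over time, or react to the data. Non-uniform sampling is left open in [1]. Without a converse that covers these options, the rule could be arbitrarily wasteful. We therefore ask:

*By what factor can the best sensing policy reduce the number of sensors selected by the uniform design rule?*

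For stationary spatial kernels on a box, the worst-case answer is exactly $2^d$: two on an interval, four on a rectangle and eight in three dimensions. It does not depend on the size of the box or on the target, and it requires no spatial smoothness beyond continuity.

For the Matérn-½ temporal kernel and continuous stationary spatial kernels, our contributions are the following.

- On a box, every policy has averaged variance at least $F(2^d\theta)$ (Theorem 8) and averaged clarity at most $1/(1+F(6^d\theta))$ (Theorem 11). Both bounds hold for every realization, every sampling interval and every whole number of sampling periods.
- The factor $2^d$ cannot be lowered at any target level (Theorem 13). An exponential factor is also needed for one fixed kernel in each dimension as the target tends to zero (Proposition 15).
- If $D+D$ is covered by $m$ translates of a compact domain $D$, the variance bound holds with factor $m^2$ (Corollary 9). Some dependence on $m$ is necessary, even on the line (Remark 14).

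## 2 Literature Review

Sinopoli et al. [2] and Gupta et al. [3] bounded the expected Kalman covariance under random losses and random sensor selection. Ahdab et al. [4] treated Poisson measurement times, and Choe and Han [5] recently gave two-sided bounds in that setting. Wang et al. [1] analyzed random sensing of a GP field and expressed the result through clarity [6]. These bounds evaluate a given sampling law. They do not compare the uniform law with the best one.

The closest converse is due to Le Ny, Feron and Dahleh [7]. By averaging the information form of the Riccati equation, they bounded the cost of every continuous-time schedule by a convex program, and they showed that fast switching approaches its value. Lemma 1(a) below is their argument, adapted to a sampled field. Their program must be solved separately for each model. We bound its value by the formula of [1], simultaneously for all stationary kernels and with the best constant. Some structure is needed for such a result, since sensor selection for general Kalman filters has no polynomial-time constant-factor approximation unless P = NP [8].

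In optimal design, convexity and invariance show that a symmetric problem has a symmetric optimum [9]. This makes the uniform law optimal on a torus, but translations do not preserve a box. For static problems the boundary matters. Avron et al. [10] reconstruct signals with an arbitrary spectral prior on an interval using a density that is larger near the endpoints, with logarithmic oversampling. Chardon et al. [11] show that boundary samples stabilize the reconstruction of Helmholtz fields. We know of no earlier kernel-independent comparison between uniform and optimal sensing for the filtering problem.

As $\theta\to0$, Theorem 8 reduces to

$$\int_D k(p-x)^2\,dp\le 2^d\iint_{D\times D} k(p-p')^2\,dp\,dp',\qquad x\in D=[0,1]^d,$$

where $k$ is the spatial correlation function. This is an inequality of Wiener's type for the nonnegative positive definite function $k^2$. See [12, 13] for this subject, including Hlawka's constant $2^d$. We do not claim this limiting case. The idea of testing such inequalities on functions concentrated near a lattice, which we use in Section 5.3, also comes from that literature. Our task is to keep the same constant in the nonlinear problem at every $\theta$.

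## 3 Problem Formulation

Let $D\subset\mathbb R^d$ be compact with volume $|D|>0$, and let $w$ be the uniform probability measure on $D$. The field is

$$f\sim\mathcal{GP}\big(0,\ \sigma^2e^{-|t-t'|/l_t}\,k(p-p')\big),\tag{1}$$

where $k:\mathbb R^d\to\mathbb R$ is continuous and positive semidefinite with $k(0)=1$. We call such a $k$ a *stationary kernel*.

At each time $t_i=i\Delta t$, $i\ge0$, the $N_r$ sensors measure $f(t_i,\cdot)$ at points of $D$, with independent $\mathcal N(0,\sigma_m^2)$ errors. A *policy* chooses these points as measurable functions of the earlier data and an independent random seed. Motion is unconstrained, so our converses also apply to sensors with motion constraints. Define

$$\sigma_c^2:=\sigma_m^2\Delta t,\qquad \theta:=N_r/\sigma_c^2,\qquad \kappa:=2l_t\sigma^2\theta .$$

Let $\Pi(t,p)$ be the conditional variance of $f(t,p)$ given the history up to time $t$. For $T$ a positive multiple of $\Delta t$, the averaged variance and averaged clarity are

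$$V_T:=\frac1T\int_0^T\!\!\int_D\Pi(t,p)\,w(dp)\,dt,\qquad 
\bar q_T:=\frac1T\int_0^T\!\!\int_D\frac{w(dp)\,dt}{1+\Pi(t,p)} .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, and let $h_p:=k(\cdot-p)$. By stationarity, there are orthogonal operators $U_u$ with $U_uh_p=h_{p+u}$. We write $X_u:=U_uXU_u^*$ for the translate of an operator $X$. For a finite measure $\xi$, put

$$K_\xi:=\int h_ph_p^*\,\xi(dp).$$

This operator is positive semidefinite, with trace equal to the mass of $\xi$. Translating it by $u$ shifts $\xi$ by $u$. Let $\mu$ be the empirical distribution of the locations used in $[0,T)$, and set

$$A:=\kappa K_w,\qquad B:=\kappa K_\mu .$$

These are the normalized information operators of uniform sensing and of the policy.

For $x\ge0$, define

$$R(x):=\frac{\sqrt{1+x}-1}{2},\qquad \gamma(x):=\frac1{1+R(x)},\qquad \rho(x):=1-\gamma(x)=\frac{x}{(1+\sqrt{1+x})^2}.$$

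Here $\gamma(x)$ is the positive solution of the scalar Riccati equation $4(1-\gamma)=x\gamma^2$. In particular,

$$x\gamma(x)^2=4\rho(x),\qquad x\gamma(x)=4R(x).\tag{2}$$

Let $\lambda_i$ be the eigenvalues of the integral operator with kernel $k(p-p')$ on $L^2(w)$. The nonzero ones are those of $K_w$. Our benchmark is

$$F(\theta):=\sigma^2\operatorname{tr}K_w\gamma(A)=\sum_i\frac{2\sigma^2\lambda_i}{1+\sqrt{1+2l_t\sigma^2\theta\lambda_i}}.\tag{3}$$

In the notation of [1], $\sigma^2=\sigma_t^2\sigma_s^2$ and $\lambda_i=\nu_i/(\sigma_s^2|D|)$. With this substitution, $1/(1+F(\theta))$ is the grid-independent limit of [1, Sec. 5]. It describes uniform sensing as $\Delta t\to0$, then $t\to\infty$, and then the grid is refined. Our proofs use only the formula (3).

We use three standard facts [14, 15]. The square root is operator monotone and operator concave, so $R$ has both properties. Inversion reverses the Loewner order, so $\rho$ is operator monotone. Finally, von Neumann's inequality states that $\operatorname{tr}XY\le\sum_ix_iy_i$ for positive trace-class operators with decreasing eigenvalues $x_i$ and $y_i$.

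## 4 Information Bound and Spectral Analysis

### 4.1 Time-Averaged Information of a Policy

We first remove the dependence on time and on the data.

**Lemma 1 [Averaged Information].**

*(a) For every policy and realization, $\Pi(t,p)=\sigma^2\langle h_p,(I+W(t))^{-1}h_p\rangle$, where $W(t)\succeq0$ has finite rank and*

$$\overline W:=\frac1T\int_0^TW(t)\,dt\preceq R(B).$$

*(b) If the sensors stay at fixed locations, then*

$$\limsup_{T\to\infty}\big|V_T-\sigma^2\operatorname{tr}K_w\gamma(B)\big|\le\sigma^4\theta\,\Delta t .$$

**Proof.** See Appendix A.1.

**Lemma 2 [Comparison Criterion].** *Let $c>0$. If*

$$\operatorname{tr}\rho(cA)R(B)\le\operatorname{tr}\rho(cA)R(cA),\tag{4}$$

*then $V_T\ge F(c\theta)$.*

**Proof.** See Appendix A.2.

Both functions on the left of (4) are operator monotone. This will allow us to enlarge the domain and to average over translations.

### 4.2 A Trace Inequality for the Riccati Solution

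For a positive trace-class operator $X$ with eigenvalues $x_i$, define the truncated trace

$$L_X(t):=\sum_i\min(x_i,t).$$

For $M\ge1$, let $\mathcal S_M(A)$ be the set of positive trace-class $X$ such that

$$L_A(t)\le L_X(t)\le L_A(Mt)\qquad\text{for all }t>0.\tag{5}$$

The two extremes are $A$ itself and an operator obtained by splitting each eigenvalue of $A$ into $M$ equal parts. Condition (5) is preserved when $X$ and $A$ are multiplied by the same positive number. In this subsection, $A$ may be any positive trace-class operator.

**Lemma 3.** *Let $M$ be a positive integer. Suppose that*

$$X=\int A_u\,\xi(du)=\sum_{j=1}^MU_{v_j}C_jU_{v_j}^*,$$

*where $\xi$ is a probability measure, $C_j\succeq0$ and $\sum_jC_j=A$. Then $X\in\mathcal S_M(A)$.*

**Proof.** See Appendix A.3.

**Lemma 4.** *If $M\ge1$, $a>0$ and $a/M\le t\le a$, then*

$$M^2\rho'(M^2t)R(t)\le M\rho'(Ma)R(Ma),\tag{6a}$$

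$$\rho(M^2t)R'(t)\le M\rho(Ma)R'(Ma).\tag{6b}$$

**Proof.** See Appendix A.4.

**Theorem 5 [Trace Inequality].** *If $X,Y\in\mathcal S_M(A)$, then*

$$\operatorname{tr}\rho(M^2X)R(Y)\le\operatorname{tr}\rho(MA)R(MA).$$

**Proof.** Define

$$\Phi(x):=\int_0^xM^2\rho'(M^2t)R(t)\,dt,\qquad \Psi(y):=\int_0^y\rho(M^2t)R'(t)\,dt .$$

The product $\rho(M^2x)R(y)$ is the integral of the nonnegative function $M^2\rho'(M^2t)R'(t')$ over $[0,x]\times[0,y]$. The part with $t'\le t$ is at most $\Phi(x)$, and the remaining part is at most $\Psi(y)$. Von Neumann's inequality therefore gives

$$\operatorname{tr}\rho(M^2X)R(Y)\le\operatorname{tr}\Phi(X)+\operatorname{tr}\Psi(Y).\tag{7}$$

Letting $t\to\infty$ in (5) shows that $A$, $X$ and $Y$ have a common trace $\tau$. We may assume $\tau>0$. The function $L_X$ is an absolutely continuous increasing bijection from $[0,\|X\|]$ to $[0,\tau]$, with derivative $n_X(t):=\#\{i:x_i>t\}$ almost everywhere. Let $x(z)$ be its inverse. For any nondecreasing $C^1$ function $g$ with $g(0)=0$,

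$$\operatorname{tr}g(X)=\int_0^{\|X\|}g'(t)n_X(t)\,dt=\int_0^\tau g'(x(z))\,dz.\tag{8}$$

Define $y(z)$ and $a(z)$ in the same way from $Y$ and $A$. For $0<z<\tau$, condition (5) gives $L_X(a(z))\ge z$ and $L_A(Mx(z))\ge z$. Hence $a(z)/M\le x(z)\le a(z)$, and the same bounds hold for $y(z)$. Consequently,

$$\begin{aligned}
\operatorname{tr}\Phi(X)+\operatorname{tr}\Psi(Y)
&=\int_0^\tau\big[\Phi'(x(z))+\Psi'(y(z))\big]\,dz\\
&\le\int_0^\tau M\,(\rho R)'(Ma(z))\,dz\\
&=\operatorname{tr}\rho(MA)R(MA).
\end{aligned}$$

The inequality is the sum of (6a) and (6b), and both equalities follow from (8). Combining this with (7) completes the proof. ∎

**Remark 6.** The function $\rho R$ is quadratic near zero and grows like a square root, so it is neither convex nor concave. The first inequality in (5) controls the weakly observed modes, and the second controls the strongly observed ones. Matching the spectra through their truncated traces handles both kinds at once, with no loss in the constant.

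## 5 Application to Sensor Network Design

An affine change of coordinates preserves stationarity and uniform measures. For a box, or any parallelepiped, we may therefore take $D=[0,1]^d$.

### 5.1 Lower Bound on the Averaged Variance

The geometry of the box enters through the following lemma.

**Lemma 7 [Folding].** *Let $D=[0,1]^d$. Let $\xi$ be a probability measure such that the convolution $\xi*w$ is concentrated on $M$ of the cells $v+[0,1)^d$, $v\in\mathbb Z^d$. Then $\kappa K_{\xi*w}\in\mathcal S_M(A)$.*

**Proof.** See Appendix A.5.

**Theorem 8 [Lower Bound for All Policies].** *Let $D$ be a box in $\mathbb R^d$, and let $f$ follow (1) with any stationary kernel. For every policy, every $\Delta t>0$ and every positive multiple $T$ of $\Delta t$, every realization satisfies*

$$V_T\ge F(2^d\theta).$$

**Proof.** Put $M:=2^d$ and

$$X:=\frac1M\sum_{v\in\{0,1\}^d}A_v,\qquad Y:=\int_DB_u\,du .$$

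Both operators have the form $\kappa K_{\xi*w}$. For $X$, the measure $\xi$ is uniform on the vertices of $D$. For $Y$, it is $\mu$. In both cases $\xi*w$ is concentrated on $[0,2)^d$, so Lemma 7 gives $X,Y\in\mathcal S_M(A)$.

For $u\in D$ we have $D+u\subset[0,2]^d$, and thus $A_u\preceq MX$. It follows that

$$\begin{aligned}
\operatorname{tr}\rho(MA)R(B)
&=\int_D\operatorname{tr}\rho(MA_u)R(B_u)\,du &&\text{(9a)}\\
&\le\int_D\operatorname{tr}\rho(M^2X)R(B_u)\,du &&\text{(9b)}\\
&\le\operatorname{tr}\rho(M^2X)R(Y) &&\text{(9c)}\\
&\le\operatorname{tr}\rho(MA)R(MA). &&\text{(9d)}
\end{aligned}$$

Here (9a) uses orthogonal invariance of the trace, (9b) uses operator monotonicity of $\rho$, (9c) uses operator concavity of $R$, and (9d) is Theorem 5. Lemma 2 with $c=M$ gives the result. ∎

**Corollary 9.** *Let $D$ be compact with $|D|>0$, and suppose that $D+D$ is covered by $m$ translates of $D$. Under (1), every policy satisfies $V_T\ge F(m^2\theta)$.*

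**Proof.** Let the translates be $D+v_j$, and put $X:=\sum_jA_{v_j}$. Then $A_u\preceq X$ for all $u\in D$, and so

$$\int B_u\,w(du)=\int A_p\,\mu(dp)\preceq X.$$

The steps (9a)–(9c) and monotonicity of $R$ give $\operatorname{tr}\rho(m^2A)R(B)\le\operatorname{tr}\rho(m^2X)R(X)$. Lemma 3 with $C_j=A$ shows that $X\in\mathcal S_m(mA)$. By Theorem 5, the last trace is at most $\operatorname{tr}\rho(m^2A)R(m^2A)$. Now apply Lemma 2. ∎

For convex bodies, $m$ is bounded in terms of $d$ alone [16].

**Remark 10.** Theorem 8 also holds for on-grid sensing on a finite rectangular grid, with $w$ uniform on the grid in the definitions of $V_T$ and $F$. The proof is the same, with the unit cells replaced by the copies of the grid that tile the ambient lattice. Moreover, $\Pi(t,p)$ is nondecreasing between measurements. The bound therefore also applies to the average of the one-step prediction variances, which are the covariances tracked in [1].

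### 5.2 Upper Bound on the Averaged Clarity

Jensen's inequality gives $\bar q_T\ge1/(1+V_T)$, so a lower bound on $V_T$ does not limit clarity. A policy might gain clarity by estimating part of the domain very well. We control this by bounding the harmonic mean of the variance.

**Theorem 11 [Upper Bound on Clarity].** *Under the assumptions of Theorem 8,*

$$\frac1T\int_0^T\!\!\int_D\frac{w(dp)\,dt}{\Pi(t,p)}\le\frac1{F(6^d\theta)},\qquad \bar q_T\le\frac1{1+F(6^d\theta)} .$$

**Proof.** Put $c:=6^d$, $Z:=\gamma(cA)$ and $F_0:=\operatorname{tr}K_wZ=F(c\theta)/\sigma^2$. For $p,u\in D$, define the test vector $g_{p,u}:=U_{p-u}Zh_u$. For every $p$,

$$\int_D\langle g_{p,u},h_p\rangle\,du=\int_D\langle Zh_u,h_u\rangle\,du=F_0 .$$

By the Cauchy–Schwarz inequality and Lemma 1(a),

$$F_0^2\le\frac{\Pi(t,p)}{\sigma^2}\int_D\langle g_{p,u},(I+W(t))g_{p,u}\rangle\,du .$$

Let $Q$ be the average of $\sigma^2/\Pi(t,p)$ over $t$ and $p$. Dividing by $\Pi/\sigma^2$, averaging and using $\overline W\preceq R(B)$, we obtain

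$$F_0^2Q\le\operatorname{tr}K_wZ^2+\int_D\!\int_D\langle Zh_u,R(B_{u-p})Zh_u\rangle\,dp\,du.\tag{10}$$

Set $Y:=\int_{[-1,1]^d}B_z\,dz$. Since $u-D\subset[-1,1]^d$, concavity and monotonicity of $R$ give $\int_DR(B_{u-p})\,dp\preceq R(Y)$. By (2),

$$ZK_wZ=\frac4{c\kappa}\rho(cA).$$

The double integral in (10) is therefore at most $\frac4{c\kappa}\operatorname{tr}\rho(cA)R(Y)$.

Now $Y=2^d\kappa K_{\xi*w}$, where $\xi$ is the convolution of $\mu$ with the uniform measure on $\{-1,0\}^d$. The measure $\xi*w$ is concentrated on $[-1,2)^d$. With $M:=3^d$ and $A':=2^dA$, Lemma 7 gives $Y\in\mathcal S_M(A')$. We also have $A'\in\mathcal S_M(A')$ and $cA=MA'$. Theorem 5 then yields

$$\operatorname{tr}\rho(cA)R(Y)\le\operatorname{tr}\rho(M^2A')R(Y)\le\operatorname{tr}\rho(cA)R(cA).$$

Substituting into (10),

$$F_0^2Q\le\operatorname{tr}K_wZ^2\big(I+R(cA)\big)=\operatorname{tr}K_wZ=F_0 .$$

This is the first claim. Clarity equals $z/(1+z)$ with $z=1/\Pi$. This function is increasing and concave, so Jensen's inequality gives the second claim. ∎

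### 5.3 Sharpness

For a periodic field, a sensor learns about every point of $D$ that is congruent to its location. Uniform sensing benefits from the average number of such points, whereas a designed network can benefit from the maximum. Adding a spatially constant component places this effect at any prescribed target.

**Proposition 12.** *Let $D$ be a finite union of closed nondegenerate boxes, let $\ell>0$, and define*

$$\chi(p):=\#\{v\in\ell\mathbb Z^d:p+v\in D\},\qquad \bar\chi:=\int\chi\,dw .$$

*Let $C\subset D$ be a closed cube of side in $(0,\ell)$. Suppose that $\chi_*$ distinct $\ell\mathbb Z^d$-translates of $C$ lie in the interior of $D$. Fix $\sigma^2$, $l_t$, $\varepsilon\in(0,1)$ and $0<c<\chi_*/\bar\chi$. Then there are a stationary kernel, a noise intensity $\sigma_c^2$ and a network of fixed sensors in $C$ such that, for all sufficiently small $\Delta t$ with $\sigma_m^2=\sigma_c^2/\Delta t$,*

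$$\limsup_{T\to\infty}V_T<\varepsilon\sigma^2<F(c\theta).\tag{11}$$

**Proof.** See Appendix A.6.

**Theorem 13 [Sharpness at Every Target].** *Let $D$ be a box in $\mathbb R^d$. For every $\varepsilon\in(0,1)$ and $0<c<2^d$, there are a stationary kernel, a noise intensity and a network of fixed sensors that satisfy (11) for all sufficiently small $\Delta t$.*

**Proof.** Take $D=[0,1]^d$, $0<\delta<1/2$, $\ell=1-\delta$ and $C=[\delta/3,2\delta/3]^d$. The translates of $C$ by $\ell\{0,1\}^d$ lie in the interior of $D$, so we may take $\chi_*=2^d$.

The function $\chi$ is a product over the coordinates. Each factor equals $2$ on $[0,\delta]\cup[1-\delta,1]$ and $1$ on the rest of $[0,1]$. Thus $\bar\chi=(1+2\delta)^d$. For small $\delta$ we have $c<\chi_*/\bar\chi$, and Proposition 12 applies. ∎

Since $\bar q_T\ge1/(1+V_T)$, the same examples show that the factor in Theorem 11 cannot be taken below $2^d$.

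**Remark 14.** No factor depending only on $d$ works for all domains. For an integer $q\ge2$ and $\delta<1/2$, take

$$D=[0,1]\cup\bigcup_{j=1}^{q-1}[j,j+\delta],\qquad \ell=1,\qquad C=[\delta/3,2\delta/3].$$

Then $\chi_*=q$, while $\bar\chi=(1-\delta+q^2\delta)/(1-\delta+q\delta)\to1$ as $\delta\to0$. The set $D+D$ is covered by $2q-1$ translates of $D$. Hence the factor in Corollary 9 must grow at least linearly in $m$.

The kernels in Theorem 13 depend on the target, and their curves $F$ are nearly flat near it. The next example shows that exponential growth in $d$ does not rely on either feature.

**Proposition 15.** *Let $D=[-\frac12,\frac12]^d$ and $k(z)=\prod_{j=1}^d\cos(\pi z_j/6)$. Divide the sensors equally among the vertices of $D$. For all sufficiently large $\theta$, and then all sufficiently small $\Delta t$,*

$$\limsup_{T\to\infty}V_T<F(1.07^d\,\theta).$$

**Proof.** See Appendix A.7.

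### 5.4 Number of Sensors

Fix $\sigma_c^2$ and a target variance $\varepsilon\sigma^2$, which corresponds to $q_{\rm target}=1/(1+\varepsilon\sigma^2)$. The rule of [1] selects

$$N_{\rm unif}:=\min\{N:F(N/\sigma_c^2)\le\varepsilon\sigma^2\}.$$

Let $N_{\rm opt}$ be the least number of sensors for which some policy, at some $\Delta t$ with $\sigma_m^2=\sigma_c^2/\Delta t$, achieves $\liminf_{T\to\infty}\mathbb E[V_T]\le\varepsilon\sigma^2$.

**Corollary 16.** *For the model (1) on a box in $\mathbb R^d$ and every $\varepsilon\in(0,1)$,*

$$\sup_{k,\ \sigma_c^2}\ \frac{N_{\rm unif}}{N_{\rm opt}}=2^d,$$

*where $k$ ranges over the stationary kernels.*

**Proof.** If $N$ sensors meet the target, Theorem 8 gives $F(2^dN/\sigma_c^2)\le\varepsilon\sigma^2$, so $N_{\rm unif}\le2^dN$. Conversely, fix $c<2^d$ and take the network of Theorem 13. It has $N_{\rm opt}\le N_r$. Since $F$ is decreasing, it also has $N_{\rm unif}>cN_r$. ∎

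For example, the planar computation in [1] selects 112 sensors for $q_{\rm target}=0.9$. By Remark 10, no on-grid policy for that model reaches the corresponding averaged variance with fewer than 28 sensors.

## 6 Conclusions

For separable fields with Matérn-½ dynamics and a stationary spatial kernel on a box, the formula for uniform sensing also gives a converse for all policies. Non-uniform, time-varying and adaptive sensing can together reduce the sensor number for a variance target by at most the factor $2^d$. Fixed sensors approach this factor for suitable kernels and noise levels.

Several constants remain undetermined. For averaged clarity, we have shown only that the best factor lies between $2^d$ and $6^d$. We also do not know the best factor for other convex domains, or for a fixed kernel as the target tends to zero. Smoother temporal kernels require a different argument, because identity (2) is specific to the Matérn-½ model.

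## References

[1] X. Wang, D. R. Agrawal and D. Panagou. Kalman-Bucy filtering with randomized sensing: Fundamental limits and sensor network design for field estimation. arXiv:2511.03740, 2025.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 49(9), 2004.

[3] V. Gupta, T. H. Chung, B. Hassibi and R. M. Murray. On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage. *Automatica*, 42(2), 2006.

[4] M. A. Ahdab, J. Leth and Z.-H. Tan. Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics. *Proc. ICML*, 2025.

[5] H. Choe and S. Han. Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics. arXiv:2604.21302, 2026.

[6] D. R. Agrawal and D. Panagou. Sensor-based planning and control for robotic systems: Introducing clarity and perceivability. *IEEE Control Systems Letters*, 7, 2023.

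[7] J. Le Ny, E. Feron and M. A. Dahleh. Scheduling continuous-time Kalman filters. *IEEE Trans. Automat. Control*, 56(6):1381–1394, 2011.

[8] L. Ye, N. Woodford, S. Roy and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. *IEEE Trans. Automat. Control*, 66(5), 2021.

[9] F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.

[10] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *Proc. STOC*, 2019.

[11] G. Chardon, A. Cohen and L. Daudet. Sampling and reconstruction of solutions to the Helmholtz equation. arXiv:1301.0237, 2013.

[12] D. V. Gorbachev and S. Yu. Tikhonov. Wiener's problem for positive definite functions. *Math. Z.*, 289:859–874, 2018.

[13] A. Efimov, M. Gaál and Sz. Gy. Révész. On integral estimates of nonnegative positive definite functions. *Bull. Aust. Math. Soc.*, 96:117–125, 2017.

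[14] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[15] B. Simon. *Trace Ideals and Their Applications*. 2nd ed., AMS, 2005.

[16] C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44, 1997.

## A Proofs

### A.1 Proof of Lemma 1

(a) Let $(e_j)$ be an orthonormal basis of $\mathcal H$. The field can be realized as

$$f(t,p)=\sigma\sum_j\langle h_p,e_j\rangle s_j(t),$$

where the $s_j$ are independent Ornstein–Uhlenbeck processes with covariance $e^{-|t-t'|/l_t}$.

Each location is determined by the earlier data and the seed. By induction on the measurements, the conditional law of $f$ is therefore the Gaussian law obtained by treating the realized locations as fixed.

For fixed locations, only the component of the state in the finite-dimensional span of the measured vectors $h_p$ is observed. The orthogonal component is independent of it. The ordinary Kalman filter on this span gives the state covariance $\Sigma=(I+W)^{-1}$, where $W\succeq0$ is supported on the span and $W(0^-)=0$.

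A measurement at $p$ adds $(\sigma^2/\sigma_m^2)h_ph_p^*$ to $W$. Between measurements, $\dot\Sigma=\frac2{l_t}(I-\Sigma)$, or equivalently

$$\dot W=-\frac2{l_t}(W+W^2).$$

The jumps in $[0,T)$ sum to $\sigma^2\theta TK_\mu$. Integrating and using $W(T^-)\succeq0$ gives

$$\frac4T\int_0^T(W+W^2)\,dt\preceq B .$$

The average of $W^2$ exceeds $\overline W^2$ by the average of $(W-\overline W)^2\succeq0$. Thus $(I+2\overline W)^2\preceq I+B$. Taking square roots gives $\overline W\preceq R(B)$.

(b) For fixed sensors, every jump equals $\Delta t\,B/(2l_t)$, so the dynamics decouple in an eigenbasis of $B$. Consider an eigenvalue $b\le\kappa$. The scalar map over one period is increasing and bounded. The solution started from zero therefore converges to a periodic solution.

On the periodic solution, $4(W+W^2)$ has average $b$, so $W$ takes the value $R(b)$. Its oscillation equals the jump $b\Delta t/(2l_t)\le\sigma^2\theta\Delta t$. Hence

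$$\limsup_{t\to\infty}\|W(t)-R(B)\|\le\sigma^2\theta\Delta t.$$

The claim follows from $\|(I+W)^{-1}-\gamma(B)\|\le\|W-R(B)\|$ and $\operatorname{tr}K_w=1$. ∎

### A.2 Proof of Lemma 2

Let $Z:=\gamma(cA)$ and $\Sigma:=(I+W)^{-1}$. Expanding $(\Sigma-Z)\Sigma^{-1}(\Sigma-Z)\succeq0$ and using $Z^{-1}=I+R(cA)$ gives

$$\Sigma\succeq2Z-Z(I+W)Z=Z+Z\big(R(cA)-W\big)Z .$$

Average over time, apply Lemma 1(a), and take the trace against $\sigma^2K_w$. By (2), $ZK_wZ=\frac4{c\kappa}\rho(cA)$. Therefore

$$V_T\ge F(c\theta)+\frac{4\sigma^2}{c\kappa}\operatorname{tr}\rho(cA)\big(R(cA)-R(B)\big).$$

The last term is nonnegative by (4). ∎

### A.3 Proof of Lemma 3

By Ky Fan's principle, the maximum of $\operatorname{tr}XP$ over orthogonal projections of rank $n$ is the sum of the $n$ largest eigenvalues of $X$. Hence

$$L_X(t)=\min_P\big[t\operatorname{rank}P+\operatorname{tr}X(I-P)\big],$$

where $P$ ranges over the finite-rank orthogonal projections.

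For any such $P$, the first representation of $X$ gives

$$t\operatorname{rank}P+\operatorname{tr}X(I-P)=\int\big[t\operatorname{rank}P+\operatorname{tr}A_u(I-P)\big]\,\xi(du)\ge L_A(t).$$

Thus $L_X(t)\ge L_A(t)$.

Next, let $P$ attain $L_A(Mt)$. Let $P'$ project onto the span of the $M$ subspaces $U_{v_j}\operatorname{ran}P$. Then $\operatorname{rank}P'\le M\operatorname{rank}P$, and $I-P'\preceq U_{v_j}(I-P)U_{v_j}^*$ for each $j$. The second representation of $X$ gives

$$L_X(t)\le Mt\operatorname{rank}P+\sum_j\operatorname{tr}C_j(I-P)=L_A(Mt).\qquad∎$$

### A.4 Proof of Lemma 4

Put $\alpha:=Ma$ and $\lambda:=Mt/a\in[1,M]$, so that $M^2t=\lambda\alpha$. Define

$$s:=\sqrt{1+\alpha},\qquad s_+:=\sqrt{1+\lambda\alpha},\qquad s_-:=\sqrt{1+\alpha/\lambda}.$$

Since $\lambda+1/\lambda\ge2$ and $M\ge\lambda$,

$$s_+\ge s\ge1,\qquad s_+s_-\ge s^2,\qquad M\sqrt{1+t}=\sqrt{M^2+\lambda\alpha}\ge\lambda s_- .\tag{A.1}$$

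We use the formulas

$$R(\alpha)=\frac{\alpha}{2(1+s)},\quad R'(\alpha)=\frac1{4s},\quad \rho(\alpha)=\frac{\alpha}{(1+s)^2},\quad \rho'(\alpha)=\frac1{s(1+s)^2}.$$

For (6a), the last inequality in (A.1) gives

$$MR(t)=\frac{\lambda\alpha}{2(M+M\sqrt{1+t})}\le\frac{\alpha}{2(1+s_-)} .$$

Also $(1+s_+)(1+s_-)\ge(1+\sqrt{s_+s_-})^2\ge(1+s)^2$, and $s_+(1+s_+)\ge s(1+s)$. Therefore

$$M\rho'(\lambda\alpha)R(t)\le\frac{\alpha}{2s_+(1+s_+)^2(1+s_-)}\le\frac{\alpha}{2s(1+s)^3}=\rho'(\alpha)R(\alpha).$$

Multiplying by $M$ gives (6a).

For (6b), the function $(1+x)^2/x$ is increasing on $[1,\infty)$. Hence $(1+s_+)^2s_-\ge s^2(1+s_+)^2/s_+\ge s(1+s)^2$. Using (A.1) again,

$$\frac{\rho(\lambda\alpha)R'(t)}{M}=\frac{\lambda\alpha}{4(1+s_+)^2M\sqrt{1+t}}\le\frac{\alpha}{4(1+s_+)^2s_-}\le\frac{\alpha}{4s(1+s)^2}=\rho(\alpha)R'(\alpha).$$

Multiplying by $M$ gives (6b). ∎

### A.5 Proof of Lemma 7

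By definition, $\kappa K_{\xi*w}=\int A_u\,\xi(du)$.

Let $v_1,\dots,v_M$ be the lower corners of the cells. Let $\xi_j$ be the restriction of $\xi*w$ to the $j$th cell, shifted by $-v_j$, and put $C_j:=\kappa K_{\xi_j}$. Then $\kappa K_{\xi*w}=\sum_jU_{v_j}C_jU_{v_j}^*$.

A uniform point of the unit cube remains uniform after any shift modulo $\mathbb Z^d$. Thus $\sum_j\xi_j=w$ and $\sum_jC_j=A$. Lemma 3 now applies. ∎

### A.6 Proof of Proposition 12

*Parameters.* Put $\omega:=|C|/|D|$. Since $\rho(y)\sim y/4$ as $y\to0$ and $c\bar\chi<\chi_*$, we can fix $y>0$ so small that

$$\varepsilon<c_1:=1-\omega\chi_*\rho(y)<c_2:=1-c\,\omega\bar\chi\,y/4 .$$

Choose $\eta\in(\varepsilon/c_2,\varepsilon/c_1)\subset(0,1)$. Set $b:=y/\eta$ and $\sigma_c^2:=2l_t\sigma^2/b$. With this choice, $N$ sensors give $\kappa=bN$.

*Kernel and sensors.* For odd $n$, define the stationary kernels

$$k_n(z):=\prod_{a=1}^d\Big(\frac1n\sum_{|j|<n/2}e^{2\pi\mathrm i jz_a/\ell}\Big),\qquad k:=1-\eta+\eta k_n .$$

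Place one sensor at each point $p_1,\dots,p_N$ of $C\cap(\ell/n)\mathbb Z^d$. All limits below are taken as $n\to\infty$. In particular, $N(\ell/n)^d\to|C|$.

The function $G_n:=(n/\ell)^dk_n^2$ is the Fejér kernel. It is nonnegative, has integral one over each period cell, and its mass concentrates on $\ell\mathbb Z^d$. Consequently, the function $x\mapsto\int_DG_n(p-x)\,dp$ has three properties:

- it is bounded uniformly in $n$ and $x$;
- it tends to $\chi(x)$ whenever $x+\ell\mathbb Z^d$ misses $\partial D$, which holds for almost every $x$;
- it is at least $\chi_*-o(1)$, uniformly on $C$.

Write $\tau_n:=\iint k_n(p-p')^2\,w(dp)\,w(dp')$. Dominated convergence and the third property give

$$N\tau_n\to\omega\bar\chi,\qquad \liminf\sum_{j=1}^N\int k_n(p-p_j)^2\,w(dp)\ge\omega\chi_* .\tag{A.2}$$

*The uniform formula.* Let $\beta_i$ be the eigenvalues of the integral operator of $k_n$ on $L^2(w)$. Then $\sum_i\beta_i=1$ and $\sum_i\beta_i^2=\tau_n$. The operator of $k$ dominates $\eta$ times that of $k_n$, so $\lambda_i\ge\eta\beta_i$ when both sequences are in decreasing order.

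By (2), $x\gamma(x)$ is increasing. Also $\gamma(x)\ge1-x/4$. Since $\kappa\eta=yN$,

$$\frac{F(c\theta)}{\sigma^2}\ge\sum_i\eta\beta_i\,\gamma(c\kappa\eta\beta_i)\ge\eta\Big(1-\frac{c\,yN\tau_n}{4}\Big)\longrightarrow\eta c_2>\varepsilon.\tag{A.3}$$

*The fixed network.* Let $g_p$ be the feature vectors of $k_n$. The quantity $\operatorname{tr}K_w\gamma(B)$ depends only on the inner products of the $h_p$, so we may take $h_p=(\sqrt{1-\eta},\sqrt\eta\,g_p)$.

The kernel $k_n$ vanishes on $(\ell/n)\mathbb Z^d\setminus\ell\mathbb Z^d$, and $C$ has side less than $\ell$. Hence the vectors $g_{p_j}$ are orthonormal. The operator $B=b\sum_jh_{p_j}h_{p_j}^*$ therefore has two nonzero eigenvalues:

- the eigenvalue $b\eta=y$, on the space $\{(0,\sum_j\alpha_jg_{p_j}):\sum_j\alpha_j=0\}$;
- the eigenvalue $b_1:=b(\eta+(1-\eta)N)$, on the unit vector $e$ proportional to $\sum_jh_{p_j}$.

With the unit vector $\bar g:=N^{-1/2}\sum_jg_{p_j}$, this gives

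$$\operatorname{tr}K_w\rho(B)=\rho(b_1)\int\langle e,h_p\rangle^2w(dp)+\eta\rho(y)\int\Big[\sum_jk_n(p-p_j)^2-\langle\bar g,g_p\rangle^2\Big]w(dp).$$

We have $\rho(b_1)\to1$. Since $\sum_jh_{p_j}=(N\sqrt{1-\eta},\sqrt{\eta N}\,\bar g)$, we also have $\|e-(1,0)\|\to0$. The first term therefore tends to $1-\eta$. Moreover,

$$\int\langle\bar g,g_p\rangle^2w(dp)\le\max_i\beta_i\le\sqrt{\tau_n}\to0.$$

Using $\gamma=1-\rho$ and (A.2), we conclude that

$$\limsup\operatorname{tr}K_w\gamma(B)\le\eta-\eta\rho(y)\omega\chi_*=\eta c_1<\varepsilon.\tag{A.4}$$

By (A.3) and (A.4), we can fix $n$ with $\operatorname{tr}K_w\gamma(B)<\varepsilon<F(c\theta)/\sigma^2$. Lemma 1(b) then gives (11) for all sufficiently small $\Delta t$. ∎

### A.7 Proof of Proposition 15

Use the features $h_p=\bigotimes_{j=1}^d\big(\cos(\pi p_j/6),\sin(\pi p_j/6)\big)$, where $p_j$ is the $j$th coordinate of $p$. With $a:=\frac12-\frac3{2\pi}$, direct integration gives

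$$K_w=\operatorname{diag}(1-a,\ a)^{\otimes d},\qquad K_\mu=\operatorname{diag}\big(\cos^2\tfrac\pi{12},\ \sin^2\tfrac\pi{12}\big)^{\otimes d}.$$

Since $\gamma(x)\sim2/\sqrt x$ as $x\to\infty$, for fixed $c$ and $\theta\to\infty$ we have

$$\frac{F(c\theta)}{\sigma^2}\sim\frac{2\alpha_1^d}{\sqrt{c\kappa}},\qquad \operatorname{tr}K_w\gamma(B)\sim\frac{2\alpha_2^d}{\sqrt\kappa},$$

where

$$\alpha_1:=\sqrt{1-a}+\sqrt a>1.1387,\qquad \alpha_2:=\frac{1-a}{\cos(\pi/12)}+\frac a{\sin(\pi/12)}<1.0991 .$$

Thus $(\alpha_1/\alpha_2)^2>1.07$, and $\sigma^2\operatorname{tr}K_w\gamma(B)<F(1.07^d\theta)$ for all sufficiently large $\theta$. Lemma 1(b) completes the proof. ∎
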